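# Hardness of Dynamic Assortment Optimization under Interval, Nested and Laminar Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacitated assortment and inventory planning with stock-out substitution, in the model of Aouad, Levi and Segev. The known hardness results for this model concern a single customer with unrestricted preferences. We prove lower bounds for three families of preference lists whose single-customer problem is easy.

For interval lists, the problem is strongly NP-hard even with identical prices and a deterministic number of customers, so it has no FPTAS unless P = NP. In contrast, the expected revenue of a given inventory can be computed exactly, in time polynomial in the input, the capacity and the maximum number of customers. This answers a question of the above authors.

For nested lists with general prices, the problem is NP-hard even when demand has an increasing failure rate. Let $B=\log(|I|/\epsilon)$, where $|I|$ is the input length with the capacity and the number of customers in unary. We find a $(1-\epsilon)$-approximation in time $2^{O(B^2)}$, and show that time $2^{o(B^2/\log^2B)}$ would refute the Exponential Time Hypothesis.

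For laminar lists whose rankings may differ across customers, there is no PTAS unless P = NP, even with identical prices and deterministic demand.

**Keywords:** Assortment Planning, Stock-out Substitution, Hardness of Approximation, Exponential Time Hypothesis.

## 1 Introduction

A retailer who cannot replenish during the season must anticipate how customers will react to empty shelves. When a product sells out, part of its demand moves to other products, which then sell out sooner. This effect has been studied since the work of Mahajan and van Ryzin (2001), and it is widely regarded as the main computational obstacle in joint assortment and inventory planning.

Aouad, Levi and Segev (2019) gave approximation algorithms for this problem under rank-based choice. For general preference lists, their guarantees can be compared with hardness results for the *static* problem, in which a single customer arrives. No such comparison is available for their structured models, because the static problem is then solvable in polynomial time. Any lower bound for these models has to come from the stock-outs themselves. This paper proves lower bounds of that kind.

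**Directly-related work.** For interval lists and demand with an increasing failure rate (IFR), Aouad et al. (2019) obtained an $O(\log\log(p_{\max}/p_{\min}))$-approximation. They left open whether a given inventory can even be evaluated efficiently, a question recently recalled by Sun and Udwani (2026). For nested lists, Goyal et al. (2016) gave a PTAS under IFR demand. Under general demand, Segev (2019) gave a quasi-PTAS and Aouad et al. (2019) gave a $(1-1/e)$-approximation.

Aouad et al. (2019, Cor. 2.5) also showed that, with identical prices and IFR demand, a static $\alpha$-approximation yields a dynamic $\alpha/(2\alpha+2)$-approximation. They named nested, interval and laminar lists as applications. Feldman et al. (2026) obtain $0.4328\alpha$ for arbitrary prices, which gives a constant factor for intervals under IFR demand. Their matching examples bound the gap of a fluid relaxation and are not hardness results. With identical prices, Sun and Udwani (2026) obtain $(1-1/e)^2$ for all lists and all demand distributions.

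On the negative side, the problem is hard to approximate within $n^{1-\epsilon}$ for $n$ products (Aouad et al. 2018), and beyond $1-1/e$ with identical prices (Feige 1998, Goyal et al. 2016). Both bounds use one customer and unrestricted lists. We know of no earlier hardness result for the three families considered here.

### 1.1 Our results

**Intervals choice model.** We prove strong NP-hardness with identical prices and a deterministic number of customers (Theorem 2.1). The guarantees for intervals therefore cannot be improved to an FPTAS unless P = NP. We also give an exact evaluation algorithm for arbitrary prices and any demand distribution with finite support (Theorem 2.2). It follows that the decision problem is strongly NP-complete.

**Nested choice model.** With general prices, we prove NP-hardness under IFR demand. Assuming the Exponential Time Hypothesis (ETH), we also prove a quasi-polynomial lower bound on the running time of any approximation scheme (Theorem 3.1). Under ETH, the PTAS of Goyal et al. thus cannot be made fully polynomial. An algorithm for general demand matches this bound up to a lower-order factor in the exponent (Theorem 3.2). By Theorem 2.1, that algorithm has no counterpart for intervals unless NP has quasi-polynomial algorithms.

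**Laminar lists.** When customers may rank their products differently, there is no PTAS unless P = NP, even with identical prices and deterministic demand (Theorem 4.1). So even at $\alpha=1$, the factor in the static-to-dynamic reduction of Aouad et al. cannot be brought arbitrarily close to 1.

### 1.2 Problem formulation

**The model.** There are $n$ products with prices $0\le p_1\le\dots\le p_n$, and a capacity $C$. An inventory vector $U=(u_1,\dots,u_n)\in\mathbb Z_+^n$ is feasible if $|U|=\sum_i u_i\le C$. A random number $M\le\bar M$ of customers arrive in sequence. Independently of $M$ and of the others, each draws a preference list $L\in\mathcal L$ with probability $\theta_L$. She buys one unit of the first product on her list that is in stock, if there is one. The goal is to maximize the expected revenue $\mathbb E[\mathcal R(U)]$, whose optimum we denote by OPT.

**Encoding.** Prices and probabilities are explicitly given rationals. The running times of Aouad et al. are polynomial in $C$ and $\bar M$, so we count these two numbers in unary in the input length $|I|$. This convention only strengthens the lower bounds.

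**Structural properties.**

- *Interval* lists have the form $(\ell,\ell+1,\dots,k)$.
- *Nested* lists have the form $(1,\dots,k)$ or are empty.
- Lists are *laminar* if any two, viewed as sets, are disjoint or comparable by inclusion. The order within each list is arbitrary.
- $M$ is *IFR* if $\Pr[M=m]/\Pr[M\ge m]$ is non-decreasing. A deterministic $M$ is IFR.

## 2 The Intervals Choice Model

**Theorem 2.1.** *There is a constant $c$ such that, under the intervals choice model, it is NP-hard to approximate the problem within factor $1-|I|^{-c}$. This holds even when all prices equal 1, $M$ is deterministic, and all numbers are written in unary.*

**Theorem 2.2.** *Under the intervals choice model, with arbitrary prices and any distribution of $M$ on $\{0,\dots,\bar M\}$, the expected revenue of a feasible vector can be computed exactly in polynomial time.*

### 2.1 General outline

We reduce from Clique. Most customers are *loyal*, meaning that their list has one product. Their arrival rates leave exponentially many inventory vectors tied for optimality. A thin stream of additional customers breaks these ties, and each edge of the graph is represented by one long interval.

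The difficulty is that such an interval also contains the products of every vertex between the two endpoints of the edge. We therefore design a vertex gadget whose state is nearly invisible to a customer who crosses all of it, but visible to one whose interval begins or ends inside it.

**Poisson instances.** In a Poisson instance, all prices are 1 and the customers of each list arrive according to an independent Poisson process on $[0,1]$. Let $S(U)$ denote the expected sales. The next lemma, proved in Appendix A.1, lets us work with such instances.

**Lemma 2.3.** *Take a Poisson instance with total rate $\Lambda$, whose rates can be computed to any inverse-polynomial accuracy in polynomial time, and let $\xi\in(0,1]$. In time polynomial in $n,|\mathcal L|,C,\Lambda$ and $1/\xi$, one can construct an ordinary instance with unit prices, the same capacity, deterministic $M$ and all numbers in unary, such that:*

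1. *Its lists are the given ones, together with singleton lists of new dummy products.*
2. *Every feasible $U$ has expected revenue within $\xi$ of $S(U')$, where $U'$ is $U$ without its dummy units.*

**A first-order expansion.** Let $D_i(t)$ count the loyal customers of product $i$ who arrive by time $t$. With these customers alone, the expected sales are $S_0(U)=\sum_i\mathbb E[\min\{u_i,D_i(1)\}]$. Put
$$A_i=\Pr[D_i(1)<u_i],\qquad G_i(t)=\Pr[D_i(t)\ge u_i].$$
Now add one customer with list $L=(i_1,\dots,i_m)$ at a uniformly random time $t$. She increases the sales of $i_k$ exactly when $i_1,\dots,i_{k-1}$ are sold out at time $t$ and $D_{i_k}(1)<u_{i_k}$. By independence, her expected contribution is
$$H_L(U)=\sum_{k=1}^m A_{i_k}\int_0^1\prod_{l<k}G_{i_l}(t)\,dt\ \in[0,1]. \tag{1}$$

Suppose that additional customers with list $L$ arrive at rate $\eta w_L\ge0$, and let $W=\sum_Lw_L$. Conditioning on whether zero, one, or more of them arrive gives
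$$\Big|S(U)-S_0(U)-\eta\sum_Lw_LH_L(U)\Big|\le 2C(\eta W)^2. \tag{2}$$

### 2.2 The construction

We are given a graph on $[N]$, with $N$ sufficiently large, and an integer $k\le N$. Set
$$\delta=\frac1{8N},\qquad \lambda=\ln\frac1\delta,\qquad b=N^{16},\qquad C=Nb+k.$$
Define $\mu$ by $\Pr[\mathrm{Poi}(\mu)\le b-1]=\delta$, and let $\phi=\Pr[\mathrm{Poi}(\mu)=b-1]$.

Let $\Gamma$ be a sum of $b$ independent unit-rate exponentials, so that $\Pr[\Gamma>\mu]=\delta$. Its density at $x$ is $\Pr[\mathrm{Poi}(x)=b-1]$, which is at most $1/\sqrt b$ by Stirling's formula. We have
$$b<\mu\le b+\sqrt{b/\delta}\le 2b,\qquad \delta/b\le\phi\le1/\sqrt b. \tag{3}$$
The bounds on $\mu$ follow from the central limit theorem and Chebyshev's inequality, applied to $\Gamma$. The lower bound on $\phi$ holds because the point probabilities of $\mathrm{Poi}(\mu)$ increase on $\{0,\dots,b\}$.

**Products.** The products are $X_1,Y_1,Z_1,\dots,X_N,Y_N,Z_N$, in this order. Loyal customers arrive at rate $\lambda$ for each $X_a$ and $Y_a$, and at rate $\mu$ for each $Z_a$. Write the inventory levels of vertex $a$ as $(x_a,\ y_a,\ b-1+z_a)$. A vector $U$ is *regular* if $|U|=C$ and all $x_a,y_a,z_a$ lie in $\{0,1\}$. In that case,
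$$\sum_a(x_a+y_a+z_a)=N+k. \tag{4}$$

**Lemma 2.4.** *All regular vectors have the same value $S_0(U)=S^*$. Every other feasible vector has $S_0(U)\le S^*-\delta/b$.*

*Proof.* With $\nu=1-\delta$,
$$S_0(U)=\nu C-\nu(C-|U|)+\sum_i\sum_{j=1}^{u_i}\big(\Pr[D_i(1)\ge j]-\nu\big).$$
For $X_a$ and $Y_a$, the summand is $0$ at $j=1$ and at most $-\lambda\delta$ for $j\ge2$. For $Z_a$, it is at least $\phi$ for $j<b$, zero at $j=b$, and at most $-\phi$ for $j>b$. Each of $\nu$, $\lambda\delta$ and $\phi$ is at least $\delta/b$. ∎

**Short intervals.** Call a function on regular vectors *realizable* if it equals a constant plus $\sum_Lw_LH_L$, where the lists $L$ are intervals and $0\le w_L\le N^{O(1)}$. Let $\beta=\int_0^1e^{-\lambda t}dt=(1-\delta)/\lambda$. On regular vectors, (1) gives
$$H_{(X_a)}=\delta x_a,\qquad H_{(Y_a)}=\delta y_a,\qquad H_{(Z_a)}=\delta-\phi+\phi z_a,$$
$$H_{(X_a,Y_a)}=\delta x_a+\delta y_a(1-\beta x_a),\qquad H_{(Y_a,Z_a)}=\delta y_a+(\delta-\phi+\phi z_a)(1-\beta y_a).$$

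Every affine function with polynomially bounded coefficients is realizable. Indeed, adding a multiple of the constant sum (4) makes all coefficients non-negative, and the first line then applies. By the second line, $-x_ay_a$ and $-y_az_a$ are realizable. Hence so is $-\Pi$, where
$$\Pi(U)=\sum_a\big[(x_a+y_a-1)^2+(y_a+z_a-1)^2\big].$$

Call a regular vector *consistent* if $\Pi(U)=0$, that is, if $y_a=1-x_a$ and $z_a=x_a$ for all $a$. By (4), consistent vectors correspond exactly to the vertex sets $\{a:x_a=1\}$ of size $k$.

**Long intervals.** For an edge $e=\{a,a'\}$ with $a<a'$, let $L_e$ be the interval from $Y_a$ to $X_{a'}$.

**Lemma 2.5.** *There are a number $\kappa_e\ge\delta^3/(4\sqrt b)$ and an affine function $\ell_e(x_a,x_{a'})$, with coefficients of size $O(N)$, such that every consistent vector satisfies*
$$\big|H_{L_e}-\ell_e-\kappa_ex_ax_{a'}\big|\le 6N^2/b.$$

*Proof.* In (1), the terms of $Y_a$ and $Z_a$ depend only on $x_a$, and we leave them unchanged. There are at most $3N$ other terms, and each has the factor $G_{Z_a}(t)$ in its integrand. We modify these terms in two steps.

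First, replace every factor $G_{Z_v}(t)$ by $G(t)=\Pr[\Gamma\le\mu t]$, which is its value when $z_v=1$. The two differ by at most $\Pr[\mathrm{Poi}(\mu t)=b-1]$, whose integral is at most $1/\mu$. Each term thus changes by at most $N/b$.

Second, replace every coefficient $A_{Z_v}$ by $\delta$. Since the integrand contains a factor $G(t)$, by (3) each term changes by at most
$$\phi\int_0^1G(t)\,dt=\phi\,\frac{\mathbb E[(\mu-\Gamma)^+]}{\mu}\le\frac1{\sqrt b}\cdot\frac{\mu-b+\sqrt b}{b}\le\frac{2}{b\sqrt\delta}\le\frac Nb.$$
The total change is at most $6N^2/b$.

An unstocked product has $A_i=0$ and $G_i\equiv1$, so it may be deleted from the list. Each vertex $v$ with $a<v<a'$ stocks exactly one of the adjacent products $X_v$ and $Y_v$, and these have the same rate. The modified sum therefore depends only on $(x_a,x_{a'})$. Its only term involving $x_{a'}$ is
$$\delta x_{a'}\int_0^1\big(1-(1-x_a)e^{-\lambda t}\big)(1-e^{-\lambda t})^{a'-a-1}G(t)^{a'-a}\,dt.$$
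So the modified sum equals $\ell_e+\kappa_ex_ax_{a'}$, where $\ell_e$ is affine with coefficients of size $O(N)$ and
$$\kappa_e=\delta\int_0^1e^{-\lambda t}(1-e^{-\lambda t})^{a'-a-1}G(t)^{a'-a}\,dt.$$

For $1-\delta/(2\sqrt b)\le t\le1$, we have $\delta\le e^{-\lambda t}\le2\delta$ and $G(t)\ge1-\delta-\mu(1-t)/\sqrt b\ge1-2\delta$. On this range the integrand is at least $\delta(1-2\delta)^{2N}\ge\delta/2$, which gives the bound on $\kappa_e$. ∎

### 2.3 Proof of Theorem 2.1

Let $\Psi=\sum_e(H_{L_e}-\ell_e)/\kappa_e$. This function is realizable, and $|\Psi|\le P$ on regular vectors for some integer $P=N^{O(1)}$. By Lemma 2.5, on a consistent vector $\Psi$ equals the number of edges inside $\{a:x_a=1\}$, up to an error of $O(N^7/\sqrt b)\le1/8$.

The function $\Phi=\Psi-(2P+1)\Pi$ is also realizable, say $\sum_Lw_LH_L=c_0+\Phi$ on regular vectors. Its value at any inconsistent regular vector is at least 1 below its value at any consistent one. Consequently, a regular vector within $1/2$ of maximizing $\Phi$ is consistent, and it encodes a $k$-set spanning the largest possible number $e^*$ of edges.

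Add customers at rates $\eta w_L$, where $\eta=N^{-O(1)}$ is chosen so that
$$\eta(W+1)\le\delta/b,\qquad 2C(\eta W)^2\le\eta/16.$$
The rates can be approximated in polynomial time, using bisection for $\mu$ and Riemann sums for the integrals. Here all Lipschitz constants are polynomial, and all divisors are at least inverse-polynomial. Apply Lemma 2.3 with $\xi=\eta/16$, placing the dummy products at the end of the line. By (2), the expected revenue of every feasible vector is within $\eta/8$ of
$$T(U)=S_0(U)+\eta\sum_Lw_LH_L(U),$$
where dummy units are ignored.

Regular vectors have $T(U)=S^*+\eta(c_0+\Phi(U))\ge S^*$. By Lemma 2.4, all others have $T(U)\le S^*-\delta/b+\eta W\le S^*-\eta$.

A vector with revenue at least $\mathrm{OPT}-\eta/4$ is within $\eta/2$ of maximizing $T$. It is therefore regular and within $1/2$ of maximizing $\Phi$, so it reveals whether the graph has a $k$-clique. Since $\mathrm{OPT}\le C$, a $(1-\eta/(4C))$-approximation suffices, and $\eta/(4C)\ge|I|^{-c}$ for a constant $c$. Moreover, $|\mathrm{OPT}-S^*-\eta(c_0+e^*)|\le\eta/4$, so the decision problem is NP-hard as well. ∎

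### 2.4 Proof of Theorem 2.2

Number the stocked units $1,\dots,K$ in product order. Each list becomes an interval of units, and a customer buys the first unsold unit in her interval. She *starts* at its left endpoint. A customer with an empty interval starts at a fictitious unit $K+1$ that nobody accepts.

**Unsold units are barriers.** A customer starting after unit $h$ never buys a unit up to $h$. As long as $h$ is unsold, a customer starting at or before $h$ never buys a unit after $h$. So $h$ remains unsold exactly when it does so with only the latter customers present, and in that case the two groups do not interact.

**The recursion.** Fix $0\le i<j\le K+1$. Let $\alpha_{ij}$ be the probability that a customer starts in $(i,j]$ and accepts $j$. Let $\gamma_{ij}$ be the probability that she starts there and does not accept $j$. Let $q_{ij}(m)$ be the probability that $m$ customers all start in $(i,j]$ and, from full stock, buy all of $i+1,\dots,j-1$ but not $j$.

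Interleaving two groups of customers corresponds to the binomial convolution
$$(f\star g)(m)=\sum_{l=0}^m\binom ml f(l)\,g(m-l).$$
We have $q_{ij}(0)=\mathbf 1[j=i+1]$. For $m\ge1$, the last customer either buys nothing or buys the last remaining unit $h$ strictly between $i$ and $j$. By the barrier property,
$$q_{ij}(m)=\gamma_{ij}\,q_{ij}(m-1)+\sum_{i<h<j}\alpha_{ih}\,(q_{ih}\star q_{hj})(m-1).$$

For the same reason, the unsold set after $m$ customers equals $\{j_1<\dots<j_r\}$ with probability $(q_{0j_1}\star q_{j_1j_2}\star\dots\star q_{j_r,K+1})(m)$. Let $P_0$ and $Q_{K+1}$ be the identity of $\star$, and put
$$P_j=\sum_{i<j}P_i\star q_{ij},\qquad Q_j=\sum_{l>j}q_{jl}\star Q_l.$$
Unit $j$ then remains unsold with probability $\mathbb E[(P_j\star Q_j)(M)]$, and these probabilities determine the expected revenue. Given $\alpha$ and $\gamma$, the computation takes $O(C^3\bar M^2)$ arithmetic operations on rationals of polynomial length. ∎

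## 3 The Nested Choice Model

Throughout this section, $B=\log(|I|/\epsilon)$.

**Theorem 3.1.** *Under the nested choice model, the problem is NP-hard even when $M$ is IFR and all prices lie in $[1,2]$. Assuming ETH, no algorithm computes a $(1-\epsilon)$-approximation for all such instances and all $\epsilon$ in time $2^{o(B^2/\log^2B)}$. In particular, ETH rules out an FPTAS.*

**Theorem 3.2.** *Under the nested choice model, with arbitrary prices and any distribution of $M$ on $\{0,\dots,\bar M\}$, a $(1-\epsilon)$-approximation can be computed deterministically in time $2^{O(B^2)}$.*

### 3.1 Technical overview

Discard the products that no customer accepts, and let $1/(1+g_i)$ be the probability that a list contains product $i$. A nested model is then an arbitrary sequence $0\le g_1\le\dots\le g_n$.

Appending units of product $n$ never lowers the revenue, so we may assume that $|U|=C$. List the units as $i_1\le\dots\le i_C$. They are sold in this order, with independent geometric numbers of arrivals between consecutive sales. Let $S_k$ be the index of the customer who would buy the $k$-th unit if arrivals never stopped. Then
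$$\mathbb E[\mathcal R(U)]=\sum_{k=1}^Cp_{i_k}\Pr[S_k\le M],\qquad \mathbb E[\zeta^{S_k}]=\prod_{l\le k}\frac{\zeta}{1-g_{i_l}(\zeta-1)}, \tag{5}$$
where the second identity holds wherever the expectation converges absolutely.

Both theorems use the fact that the law of $S_k$ is governed by the first few power sums of the numbers $g_{i_l}$. For sums of indicators, this principle was developed by Daskalakis and Papadimitriou (2015). Diakonikolas et al. (2016) showed that the optimal $\epsilon$-covers of such sums have size $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$ as a function of $\epsilon$. Hardness of matching several power sums was studied by Gandikota et al. (2018).

We need a robust version over the reals, which packs a formula of size $N$ into $O(\sqrt N\log N)$ bits of precision. Section 3.2 proves it. Section 3.3 chooses prices and demand so that the lost revenue measures the squared mismatch.

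### 3.2 Encoding a formula in power sums

Consider CNF formulas with at most three literals per clause and at most three occurrences per variable. Satisfiability is NP-hard for this class, by a linear-size reduction (Tovey 1984). By the sparsification lemma (Impagliazzo et al. 2001), ETH rules out algorithms for it that are subexponential in the number of variables and clauses.

Introduce a non-negative integer unknown for each literal and each clause. Impose the equations
$$v_l+v_{\neg l}=1\ \text{ for each variable }l,\qquad v_\chi+\sum_{l\in\chi}v_{\neg l}=|\chi|-1\ \text{ for each clause }\chi.$$
Solutions correspond to satisfying assignments, and their entries are at most 2. Each unknown occurs in at most four equations, and each equation shares unknowns with at most 12 others. Let $N$ be the number of unknowns, assumed sufficiently large, and set
$$D=\lceil\sqrt N\rceil,\qquad J=60D,\qquad\omega=N^{-521D},\qquad t_j=1+j/J\quad(0\le j\le J).$$

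**Lemma 3.3.** *In polynomial time one can construct an integer $C\in[N,N^2]$, and rationals $g_1\le\dots\le g_n$ and $g_1^*,\dots,g_C^*$ in $(0,N^{-11}]$, with the following properties. For $|U|=C$, let*
$$\Delta_U(t)=\sum_{k=1}^C\ln(1-g_k^*t)-\sum_{i=1}^nu_i\ln(1-g_it).$$

1. *If the formula is satisfiable, some $U$ with $|U|=C$ and $u_n\ge N$ has $\max_j|\Delta_U(t_j)|\le\omega/N^4$.*
2. *From any $U$ with $|U|=C$ and $\max_j|\Delta_U(t_j)|<\omega$, one can read off a satisfying assignment.*

*Proof.* **Step 1: labeling the equations.** Take $D+12$ primes in $(N^2,2N^2]$, and let $Q\le N^{3D}$ be their product. Give the equations distinct labels $(q,j)$, where $q$ is one of these primes and $j\in[D]$, so that equations sharing an unknown get different primes. A greedy assignment succeeds, since at each step fewer than $D$ primes are full and at most 12 are forbidden.

Let $E_{q,j}(v)$ be the left side of equation $(q,j)$, and read unused labels as the equation $0=0$. By the Chinese remainder theorem, we can choose:

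- for each unknown $k$, a *position* $x_k\in[1,16N^8]$ with $x_k\equiv j\pmod q$ for every equation $(q,j)$ containing $k$;
- for each unknown $k$, an *amount* $a_k\in[0,Q)$ that is 1 modulo the primes of those equations and 0 modulo the other primes;
- for each $j\in[D]$, a number $r_j\in[0,Q)$ congruent, modulo each $q$, to the right side of equation $(q,j)$.

For every integer vector $v$, every polynomial $f$ with integer coefficients and every one of our primes $q$,
$$\sum_kv_ka_kf(x_k)\equiv\sum_{j=1}^DE_{q,j}(v)f(j)\pmod q. \tag{6}$$

**Step 2: the numbers.** Put $X=N^9$, $K=20D$, $h=\lceil K\log_2X\rceil$ and $\tau=N^{-500D}$. Let $r_j=0$ for $D<j\le K$. A pair $(x,a)$ of a position and an amount represents the number $N^{-20}(x+\tau a)$. The products are the following pairs, kept formally distinct and sorted by the numbers they represent:

- $(x_k,0)$ and $(x_k,a_k)$, for each unknown $k$;
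- $(j,0)$ and $(j,Q2^l)$, for $j\in[K]$ and $0\le l\le h$;
- $(X,0)$.

The numbers $g^*_k$ come from a *reference* multiset of pairs. It contains two copies of each $(x_k,0)$ and $N$ copies of $(X,0)$. For each $j\in[K]$, it also contains $h$ copies of $(j,0)$ and one copy of $(j,r_j+Q2^h)$. Its size is $C=3N+K(h+1)=O(N\log N)$.

All amounts are at most $Q2^{h+1}\le A$, where $A=N^{184D}$. Since $\tau A\le1$, all represented numbers are at most $N^{-11}$, and $(X,0)$ is product $n$.

For $|U|=C$ and $d\ge1$, let $m_d$, $m_d^0$ and $m_d^1$ be the differences between $U$ and the reference in the sums of $g^d$, $x^d$ and $ax^{d-1}$, respectively. The last two are integers. For $t\in[1,2]$, Taylor's formula gives
$$\Delta_U(t)=\sum_{d\ge1}\frac{m_dt^d}{d},\qquad m_d=N^{-20d}\big(m_d^0+d\tau m_d^1+\rho_d\big), \tag{7}$$
where $|m_d^1|\le CAX^{d-1}$ and $|\rho_d|\le Cd^2\tau^2A^2X^d$.

**Step 3: proof of item 1.** Let $v$ solve the equations. The Lagrange polynomials for the nodes $1,\dots,K$ are
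$$f_j(x)=(-1)^{K-j}\binom{x-1}{j-1}\binom{x-j-1}{K-j}.$$
They take integer values at integers. Their denominators $(j-1)!\,(K-j)!$ are coprime to $Q$, so (6) applies to them as well. Hence
$$s_j=\frac1Q\Big(r_j-\sum_kv_ka_kf_j(x_k)\Big)$$
is an integer, and $|s_j|\le1+2NX^{K-1}<2^h$.

Let $U$ contain $v_k$ copies of $(x_k,a_k)$, $2-v_k$ copies of $(x_k,0)$, and $N$ copies of $(X,0)$. For each $j\in[K]$, include the pairs $(j,Q2^l)$ given by the binary expansion of $s_j+2^h$, and pad them to $h+1$ pairs with copies of $(j,0)$.

The positions of $U$ and of the reference coincide, so $m_d^0=0$ for all $d$. The sums of $af(x)$ also coincide for each $f=f_j$, and hence for every $f$ of degree less than $K$. Thus $m_d^1=0$ for $d\le K$. By (7), for $t\in[1,2]$,
$$|\Delta_U(t)|\le\tau CA\sum_{d>K}(2N^{-11})^d+\tau^2CA^2\sum_{d\ge1}d\,(2N^{-11})^d\le\tau N^{-25D}\le\omega/N^4.$$

**Step 4: proof of item 2.** Suppose that $m_d^1\ne0$ for some $d\le D$. For such $d$, we have $|d\tau m_d^1|\le1/4$ and $|\rho_d|\le\tau/2$. Whether or not the integer $m_d^0$ vanishes, it follows that $|m_d|\ge\tau N^{-20D}/2$.

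Let $F$ be the truncation of the series (7) at degree $J$. On $[1,2]$ we have $|\Delta_U-F|\le N^{-10J}\le\omega$, so $|F(t_j)|<2\omega$ for all $j$. By Lagrange interpolation at $t_0,\dots,t_J$, each coefficient of $F$ has absolute value at most
$$2\omega\sum_{j=0}^J\frac{(3J)^J}{j!\,(J-j)!}=2\omega\,\frac{(6J)^J}{J!}\le2\omega\cdot17^J.$$
Therefore $|m_d|\le2D\cdot17^{60D}\,\tau N^{-21D}$, a contradiction for large $N$.

So $m_1^1=\dots=m_D^1=0$. Let $v_k$ be the number of copies of $(x_k,a_k)$ in $U$. Reducing modulo $q$ and using (6),
$$\sum_{j=1}^D\big(E_{q,j}(v)-r_j\big)\,j^{d-1}\equiv0\pmod q\qquad(d=1,\dots,D).$$
This Vandermonde system is invertible modulo $q$, because $q>D$. Each equation $(q,j)$ therefore holds modulo $q$. Both of its sides lie in $[0,C]$ and $C<q$, so it holds exactly. ∎

### 3.3 Proof of Theorem 3.1

Take the capacity $C$ and the numbers $g_i$ from Lemma 3.3. For $0\le j\le J$, define
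$$\zeta_j=1+t_j\in[2,3],\qquad\varphi_{ij}=\frac{\zeta_j}{1-g_it_j},\qquad Z_j=\prod_{k=1}^C\frac{\zeta_j}{1-g_k^*t_j},\qquad\beta_j=\frac1{1-1/\varphi_{nj}}.$$
Then $2\le\varphi_{1j}\le\dots\le\varphi_{nj}$, $\ \zeta_j^C\le Z_j\le2\zeta_j^C$, and $1\le\beta_j\le2$.

**Demand.** Let $H=\lceil3\log_2(1/\omega)\rceil$ and $\bar M=C+H$, and put
$$\psi(m)=\sum_{j=0}^J\frac{\zeta_j^m}{Z_j\beta_j},\qquad\eta=\frac1{\psi(\bar M+1)}.$$
The bounds above give $3^{-H-1}/(J+1)\le\eta\le2^{1-H}$. Define $M$ by $\Pr[M<m]=\eta\psi(m)$ for $1\le m\le\bar M+1$. Since $\psi(m+1)\ge2\psi(m)$, the point probabilities of $M$ are non-decreasing on $\{0,\dots,\bar M\}$. Hence $M$ is IFR.

**Prices.** Set $p_i=1+\eta c_i$, where $c_i=\sum_{j}\sum_{d=1}^H(g_it_j)^d/d$. The numbers $c_i$ lie in $[0,1]$, are non-decreasing in $i$, and are within $2^{-H}$ of $-\sum_j\ln(1-g_it_j)$. The instance is rational and is built in time polynomial in $N$.

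**The revenue.** Fix $U$ with $|U|=C$ and write $\Delta_j=\Delta_U(t_j)$. Note that $|\Delta_j|\le1/2$. By (5), $\mathbb E[\zeta_j^{S_C}]=Z_je^{\Delta_j}$, and so
$$\sum_{k=1}^C\mathbb E[\psi(S_k)]=\sum_je^{\Delta_j}\sigma_j,\qquad\text{where}\quad\sigma_j=\frac1{\beta_j}\sum_{k=1}^C\ \prod_{k<l\le C}\frac1{\varphi_{i_lj}}.$$
Comparing with the geometric series for $\beta_j$ shows that $1-2^{-N}\le\sigma_j\le2$. If $u_n\ge N$, the same comparison gives $\sigma_j\le1+2^{-N}$.

Next, $\Pr[S_k>M]=\mathbb E[\min\{1,\eta\psi(S_k)\}]$. Dropping the minimum changes this quantity by at most
$$\eta\,\mathbb E\big[\psi(S_C)\mathbf 1[S_C>\bar M]\big]\le\eta(J+1)2^{-H}\,\mathbb E[6^{S_C-C}]\le2\eta(J+1)2^{-H},$$
where the last step uses (5).

Now expand $\sum_k(1+\eta c_{i_k})(1-\Pr[S_k>M])$. The cross terms sum to $O(\eta^2J)$. Also, $\sum_kc_{i_k}$ equals $\sum_j\Delta_j$ plus a constant independent of $U$, up to an error of $C2^{-H}$. Since $CJ2^{-H}=o(\omega^2)$, there is a number $R^*$ such that, uniformly in $U$,
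$$\mathbb E[\mathcal R(U)]=R^*-\eta\sum_j\big(e^{\Delta_j}\sigma_j-1-\Delta_j\big)\pm o(\eta\omega^2). \tag{8}$$

**Conclusion.** We have $J2^{-N}=o(\omega^2)$, and $x^2/3\le e^x-1-x\le x^2$ for $|x|\le1$. If the formula is satisfiable, item 1 of Lemma 3.3 and (8) give $\mathrm{OPT}\ge R^*-o(\eta\omega^2)$. On the other hand, every $U$ with $\max_j|\Delta_j|\ge\omega$ earns at most $R^*-(1/3-o(1))\eta\omega^2$.

Take $\epsilon=\eta\omega^2/(10C)$. Since $\mathrm{OPT}\le2C$, for a satisfiable formula every $(1-\epsilon)$-approximate vector has $\max_j|\Delta_j|<\omega$. By item 2, it yields a satisfying assignment. This proves NP-hardness.

Finally, $B=\Theta(\sqrt N\log N)$, so $B^2/\log^2B=\Theta(N)$. A running time of $2^{o(B^2/\log^2B)}$ would therefore refute ETH. ∎

### 3.4 Proof of Theorem 3.2

Following Segev (2019), we use a dynamic program whose states approximate distributions. We compare distributions through their Fourier transforms, as in Diakonikolas et al. (2016). Let $\xi=\epsilon/(2C\bar M)$, and choose an integer $r=O(B)$ with $(4/5)^{r/2}\le\xi/C$.

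**Keys.** Consider a prefix $i_1\le\dots\le i_k$. If $k\le r$, its *key* is the prefix itself. Otherwise, let $\gamma=g_{i_{k-r+1}}$. The key then consists of $k$, the last $r$ entries, and the integers $\lfloor P_d/\xi\rfloor$ for $d\in[r]$, where
$$P_d=\sum_{l\le k-r}(g_{i_l}/\gamma)^d\in[0,C].$$
If $\gamma=0$, we put $P_d=0$. There are $2^{O(B^2)}$ keys.

**Claim 3.4.** *If two prefixes have the same key, their sale times $S_k$ and $S_k'$ satisfy $|\Pr[S_k=m]-\Pr[S_k'=m]|\le2\xi$ for every $m$.*

*Proof.* Assume $k>r$. By Fourier inversion, it suffices to show that the generating functions in (5) differ by at most $2\xi$ when $|\zeta|=1$. Put $w=1-\zeta$. Since $\operatorname{Re}w\ge0$, we have $|1+gw|^2\ge1+g^2|w|^2$ for all $g\ge0$.

If $\gamma|w|\ge1/2$, the last $r$ factors bound the modulus of both generating functions by $(4/5)^{r/2}\le\xi$.

Otherwise, each generating function is a common factor of modulus at most 1 times $\exp(\sum_d(-\gamma w)^dP_d/d)$. The two exponents differ by at most $\xi+C2^{-r}\le2\xi$. Both have non-positive real part, and the exponential is 1-Lipschitz on that half-plane. ∎

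**The algorithm.** For $k=1,\dots,C$, extend every retained prefix by one entry in all possible ways. For each key, retain only a prefix of largest expected revenue, computed exactly from (5). Output the best sequence of length $C$.

For the analysis, fix a continuation of a prefix. Given $S_k=m$, its expected revenue is zero when $m>\bar M$. Otherwise, it is at most what the continuation would earn if stocked alone, and hence at most OPT. Replacing the prefix by the retained one with the same key keeps the last entry, so the continuation remains valid. By Claim 3.4, this replacement loses at most $2\xi\bar M\cdot\mathrm{OPT}$. Starting from an optimal sequence and replacing once for each $k$ loses at most $\epsilon\cdot\mathrm{OPT}$. ∎

## 4 Laminar Preference Lists

With identical prices, the static problem for laminar lists does not depend on the rankings, and is solved by dynamic programming on the inclusion forest. The dynamic problem behaves differently.

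**Theorem 4.1.** *There is a constant $\epsilon_0>0$ such that a polynomial-time $(1-\epsilon_0)$-approximation for laminar lists implies P = NP. This holds even when all prices equal 1, $M$ is deterministic, and every list is either a single product or an arbitrary ranking of one fixed set of products.*

### 4.1 The construction

We reduce from Max-Cut on cubic graphs, which is APX-hard (Alimonti and Kann 2000). Given such a graph with $N$ vertices and a small constant $\eta>0$, define the following Poisson instance.

- Each vertex is a product with loyal rate 1.
- One further product, the *pool*, has loyal rate $N$.
- Each edge $\{v,v'\}$ has customers arriving at rate $\eta$. They rank $v$ first, then $v'$, then the pool, and then the remaining products in any order.

Let $\delta=1/e$ and $I_r=\int_0^1(1-e^{-t})^rdt$, and put
$$\kappa=\frac{\delta(I_1-I_2)}2>0,\qquad\nu=1-\delta+\frac{3\eta\delta(I_1+I_2)}2.$$
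The number $\nu$ serves as a Lagrange multiplier for the capacity. Constants in $O(\cdot)$ below are absolute.

In the *auxiliary system*, the pool has unlimited stock. For vertex inventories $u$, let $V$ and $P$ be the vertex sales and the pool sales in this system. Define
$$F(u)=\mathbb E[V]-\nu|u|+(1-\nu)\mathbb E[P],\qquad F_0=(1-\nu)N+\tfrac32\eta\delta N.$$
Let $\mathrm{cut}(u)$ count the edges with exactly one stocked endpoint.

### 4.2 Analysis

**Lemma 4.2.** *Every $u$ satisfies $F(u)\le F_0+\eta\kappa\,\mathrm{cut}(u)+O(\eta^2N)$. For binary $u$, equality holds up to $O(\eta^2N)$.*

*Proof.* Call an edge customer *isolated* if no other customer of the same edge or of an adjacent edge ever arrives. This has probability $e^{-5\eta}$, independently of her arrival time and of the loyal customers. An isolated customer adds to $V+(1-\nu)P$ exactly what she would add as the only edge customer. The remaining edge customers together add between zero and their number. In the notation of (1),
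$$F(u)=\sum_v\big(\mathbb E[\min\{u_v,\mathrm{Poi}(1)\}]-\nu u_v\big)+(1-\nu)N+\eta\sum_eh_e\pm O(\eta^2N),$$
where $h_e=H_{(v,v')}+(1-\nu)\int_0^1G_v(t)G_{v'}(t)\,dt\in[0,1]$ for $e=\{v,v'\}$.

Lowering a level $u_v\ge2$ to 1 raises the first sum by at least $\delta$, and lowers $\eta\sum_eh_e$ by at most $3\eta$. It therefore suffices to evaluate the expression for binary $u$.

Suppose that $e$ has $r\in\{0,1,2\}$ stocked endpoints. Up to $O(\eta)$, the value $h_e$ equals $\delta$, $\delta(1+I_1)$ or $\delta(1+I_1+I_2)$, respectively. Equivalently,
$$h_e=\delta+r\,\frac{\delta(I_1+I_2)}2+\kappa\,\mathbf 1[r=1]\pm O(\eta).$$
Each stocked vertex contributes $1-\delta-\nu$ to the first sum. By the choice of $\nu$, this cancels the terms linear in $r$ on its three edges. ∎

**Lemma 4.3.** *Every $U$ with vertex inventories $u$ satisfies $S(U)-\nu|U|\le F(u)$. Every binary $u$ extends to a vector $U$ with $|U|\le4N$ and $S(U)-\nu|U|\ge F(u)-O(\sqrt N)$.*

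*Proof.* Run the true and auxiliary systems on the same arrivals. They agree until the time $t^*$ at which the true pool runs out, where $t^*=1$ if it never does.

The true pool's sales, minus $\nu$ times its stock, are at most $1-\nu$ times its sales up to $t^*$. After $t^*$, the true vertex sales exceed the auxiliary ones by at most the number of later edge customers. Meanwhile, the auxiliary pool serves all of its later loyal customers. Since $t^*$ is a stopping time,
$$S(U)-\nu|U|-F(u)\le\mathbb E[1-t^*]\cdot\big(\tfrac32\eta N-(1-\nu)N\big)\le0.$$

For the second claim, stock $\lceil\mathbb E[P]\rceil\le3N$ units of the pool. The true stock of each vertex never exceeds its auxiliary stock. Indeed, by induction, whenever the auxiliary system sells $v$, the true system either sells $v$ too or has none left. The true vertex sales are thus at least $V$, and the true pool sales equal $\min\{P,\lceil\mathbb E[P]\rceil\}$. Hence
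$$S(U)-\nu|U|\ge F(u)-\sqrt{\operatorname{Var}P}-1.$$
Appendix A.2 shows that $\operatorname{Var}P=O(N)$. ∎

*Proof of Theorem 4.1.* Suppose that a polynomial-time $(1-\eta^2)$-approximation exists. For each $C\in[4N]$, apply Lemma 2.3 with $\xi=1$ and run this algorithm. Return the largest cut defined by the stocked vertices of any output.

Let $u^*$ be the indicator vector of one side of a maximum cut, and let $U^*$ be its extension from Lemma 4.3. For $C=|U^*|$, the output $U$ without its dummy units satisfies
$$S(U)-\nu|U|\ge S(U^*)-\nu|U^*|-4\eta^2N-2.$$
Lemmas 4.2 and 4.3 then give
$$\mathrm{cut}(u)\ge\mathrm{cut}(u^*)-O\big(\eta N+\sqrt N/\eta\big).$$
Since $\mathrm{cut}(u^*)\ge3N/4$, this is a $(1-O(\eta))$-approximation for Max-Cut once $N\ge\eta^{-4}$. For a small enough constant $\eta$, it implies P = NP. We take $\epsilon_0=\eta^2$. ∎

## 5 Concluding Remarks

**Fixed accuracy.** The bounds for interval and nested lists concern accuracies that shrink as the instance grows. They do not exclude a PTAS for intervals. For laminar lists the gap is constant, but we have not optimized it, and the proof uses rankings that differ across customers.

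**Running time for nested lists.** The exponents in Theorems 3.1 and 3.2 differ by a factor of $\log^2B$. This loss comes from the polynomially large primes and positions in Lemma 3.3. An encoding that uses only $O(\sqrt N)$ bits of precision would close the gap.

## A Additional Proofs

### A.1 Proof of Lemma 2.3

Take integers $M=\lceil2C(\Lambda+1)^2/\xi\rceil$ and $R=\lceil2C(2|\mathcal L|+1)M/\xi\rceil$, where $\Lambda$ may be replaced by any polynomial upper bound. For a list with rate $\rho_L$, choose a non-negative multiple $\theta_L$ of $1/R$ in $[\rho_L/M-2/R,\ \rho_L/M]$. Let $\theta=\sum_L\theta_L\le1$. Split the remaining probability into pieces of size $1/R$, and give each piece to the singleton list of its own dummy product.

The dummy units earn at most $CM/R$ in expectation and do not affect other products. The number of non-dummy customers is $\mathrm{Bin}(M,\theta)$. By the standard Poisson approximation bound, it is within total variation distance $M\theta^2\le\Lambda^2/M$ of $\mathrm{Poi}(M\theta)$. Given that number, their lists are distributed as in the Poisson instance with rates $M\theta_L$. Raising these rates to $\rho_L$ adds a customer with probability at most $2|\mathcal L|M/R$. Sales never exceed $C$, so the total error is at most
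$$C\big(\Lambda^2/M+(2|\mathcal L|+1)M/R\big)\le\xi.\qquad∎$$

### A.2 The variance of the pool sales

Insert one customer into an arrival sequence of the auxiliary system. If she does not buy a vertex product, nothing else changes. Otherwise, the new run has one vertex unit fewer than the old run.

Each later customer either acts identically in both runs, or buys the surplus unit in the old run. In the second case, if she buys another vertex product in the new run, the surplus moves to that product. If she does not, the two runs agree from then on. So one insertion changes $P$ by at most 1.

The Poincaré inequality for Poisson processes (Last and Penrose 2017, Ch. 18) bounds the variance of a square-integrable functional by the integral, against the intensity measure, of the expected squared effect of one insertion. Hence $\operatorname{Var}P$ is at most the total arrival rate, which is $O(N)$. ∎
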